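\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sF}{\mathsf{F}}

\title{When does one reference model determine Minimax Quantile exponents?\\ A sharp convexity law for finite Interactive Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
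Lower bounds based on the decision--estimation coefficient (DEC) run an algorithm against one fixed reference model. At constant risk levels, this loses only logarithmic factors. We determine what it loses at exponentially small risk levels, for finitely many models and actions, arbitrary observations, and a loss charged to the final decision. For each loss, we find the exact worst-case ratio, over all experiments, between the optimal tail exponent and the exponent allowed by the DEC with reverse Kullback--Leibler divergence. The ratio is a constant that measures how well one decision can replace a mixture of decisions. Consequently, the DEC is exact in every experiment if and only if the required tail profile is convex in the sense of Ky Fan. At a single loss threshold, its worst-case gap is exactly the Helly number of the loss. In episodic reinforcement learning with a deterministic output policy, the gap can be linear in the number of models, and no other choice of divergence removes it. For finite classes of Gaussian bandits with means in $[0,1]$, we also obtain two-sided finite-sample bounds at polynomially small risk levels.
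\end{abstract}

\section{Introduction}

The minimax quantile $\fM_T(\delta)$ is the smallest loss that an algorithm can guarantee after $T$ observations, with probability $1-\delta$, under every model. Ma et al.\ \cite{ma} studied it in passive estimation. Bongole et al.\ \cite{bongole} carried it to the interactive statistical decision making (ISDM) framework of Chen et al.\ \cite{chen}, and proved Fano and Le Cam bounds that are explicit in the risk level $\delta$. They proposed deriving such bounds from the decision--estimation coefficient (DEC), with episodic reinforcement learning (RL) as one goal. There is good reason to hope that the resulting bounds would be tight. For $N$ models and constant $\delta$, the DEC determines the sample complexity up to logarithmic factors, chiefly $\log N$ \cite{fkqr,fgh}.

The DEC, like the usual applications of Fano's method, compares the models with a reference that does not change in time. A rare failure need not look like that. Noise may imitate one model until the algorithm has spent part of its budget, and then imitate another. We determine exactly how much can be lost by ignoring such runs. The answer is a geometric constant of the loss, and it can be exponentially larger than $\log N$.

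Our setting has finitely many models and actions, arbitrary observations, and a loss that depends on the final decision. Results i--iii concern exponents as $T\to\infty$.
i.~We give $\delta$-explicit Fano and DEC converses, and an algorithm that achieves them up to an \emph{aggregation constant} of the loss. For every loss, we construct experiments showing that this constant cannot be improved (Theorem~\ref{thm:main}).
ii.~We deduce that the converses are exact in every experiment precisely when the tail profile is convexlike.
iii.~At a single threshold, the worst-case gap equals the Helly number. It is $2$ for testing, $k+1$ for lists of size $k$, and $d+1$ for Euclidean estimation in $\mathbb R^d$.
iv.~For Gaussian bandits with means in $[0,1]$, we bound $\fM_T(\delta)$ on both sides by the DEC, for all $T$ and all $\delta\le N^{-4}$.
v.~We construct two classes of $N$ episodic RL problems whose DEC exponents agree within a factor $3$ for \emph{every} divergence, while their optimal exponents for finding a best deterministic policy differ by a factor $\Omega(N)$.

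\section{Framework}

Fix a set $\Theta$ of targets, a set $\Pi$ of decisions, and a loss $\ell:\Theta\times\Pi\to[0,\infty)$ with $\min_\pi\ell(\theta,\pi)=0$ for each $\theta$. An \emph{experiment} consists of a finite action set $\cA$, a measurable outcome space $\cO$, and a class $\cM$ of $N<\infty$ models. A model $M$ has an outcome law $M(a)$ for each action $a$, and a target $\theta(M)$. Different models may share a target.

In round $t=1,\dots,T$, a possibly randomized algorithm chooses $a_t$ using the past and observes $o_t\sim M(a_t)$. It then outputs $\hat\pi\in\Pi$ and incurs $L(M,\hat\pi)=\ell(\theta(M),\hat\pi)$. This is the final-decision (PAC) form of ISDM \cite{chen}. We write $\PP^M$ for the law of the interaction.

\begin{definition}[Minimax Quantile \cite{ma,bongole}]
For $\delta\in(0,1)$,
\[
\fM_T(\delta)=\inf_{\mathrm{ALG}}\ \max_{M\in\cM}\ \inf\{r\ge0:\PP^M(L(M,\hat\pi)>r)\le\delta\}.
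\]
\end{definition}

To treat one risk level and a whole quantile curve together, we assign to each decision the exponent with which it should be avoided.

\begin{definition}[Tail Profile and Optimal Rate]
A profile is a function $\phi:\Theta\times\Pi\to[0,\infty)$ such that $\min_\pi\phi(\theta,\pi)=0$ for each $\theta$, and $\{(\phi(\theta,\pi))_{\theta\in S}:\pi\in\Pi\}$ is compact for each finite $S\subset\Theta$. Write $\phi(M,\pi)=\phi(\theta(M),\pi)$. The optimal rate $\sE(\phi)$ is the supremum of those $\lambda\ge0$ for which some sequence of algorithms satisfies
\[
\PP^M\bigl(\phi(M,\hat\pi)\ge r\bigr)\le\exp(-T\lambda r+o(T))
\quad\text{uniformly in $M\in\cM$ and $r\ge0$.}
\]
\end{definition}

The compactness condition holds if $\phi$ takes finitely many values, or if $\Pi$ is compact and $\phi$ is continuous in $\pi$. For the step profile $\phi_\Delta=\mathbf 1\{\ell>\Delta\}$, the optimal rate is the best error exponent at threshold $\Delta\ge0$. The profile $\ell^2$ asks for a sub-Gaussian tail at all thresholds at once.

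A \emph{reference} $Q$ assigns an arbitrary outcome law $Q(a)$ to each action. For a distribution $p$ on $\cA$, put $\KL_p(Q\|M)=\sum_ap(a)\KL(Q(a)\|M(a))$. The reference is the first argument, so we call this the reverse divergence. Let $M(o|a)$ denote densities with respect to a common measure $\nu$. For a prior $w$ on $\cM$, put
\[
C(w,a)=-\log\int\prod_M M(o|a)^{w(M)}\,d\nu(o),
\qquad
b_\phi(w)=\min_\pi\sum_Mw(M)\phi(M,\pi).
\]
For a step profile, $b_{\phi_\Delta}(w)=1-p_{\max}(w,\Delta)$, where $p_{\max}(w,\Delta)=\max_\pi w\{M:L(M,\pi)\le\Delta\}$ is the quantity in \cite[Cor.~1]{bongole}.

\begin{definition}[DEC and Fano Rates]
\label{def:rates}
\[
\sD(\phi)=\inf_Q\ \sup_{p,\pi}\ \min_{M:\,\phi(M,\pi)>0}\frac{\KL_p(Q\|M)}{\phi(M,\pi)},
\qquad
\sF(\phi)=\inf_{w:\,b_\phi(w)>0}\frac{\max_aC(w,a)}{b_\phi(w)}.
\]
In units of loss, the DEC is
$\dec(\lambda)=\sup_Q\inf_{p,\pi}\max\{L(M,\pi):\KL_p(Q\|M)\le\lambda\}$.
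\end{definition}

An empty minimum is $\infty$ and an empty maximum is $0$. Directly from the definitions,
\begin{equation}
\label{eq:inverse}
\Delta<\dec(\lambda)\ \Rightarrow\ \sD(\phi_\Delta)\le\lambda,
\qquad
\Delta>\dec(\lambda)\ \Rightarrow\ \sD(\phi_\Delta)\ge\lambda.
\end{equation}

The last quantity involves no observations. It has two arguments so that an algorithm may be allowed a larger loss than the one appearing in the converse.

\begin{definition}[Aggregation Constant]
For profiles $\phi,\phi'$, let $\beta(\phi,\phi')$ be the supremum of those $c\ge0$ with the following property. For every finite $S\subset\Theta$ and every finitely supported distribution $q$ on $\Pi$, there is $\pi'\in\Pi$ such that
\[
c\,\phi'(\theta,\pi')\le\EE_{\pi\sim q}\,\phi(\theta,\pi)\qquad\text{for all }\theta\in S.
\]
\end{definition}

\section{Main Results}

\noindent\textbf{Conventions.}
We use $0\cdot\infty=0$, $0^0=1$ and $[n]=\{1,\dots,n\}$. The binary relative entropy is $\kl$.

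\subsection{Converses from a fixed reference.}

We first show that both rates in Definition~\ref{def:rates} limit every algorithm.

\begin{theorem}[Risk level explicit Fano and DEC bounds]
\label{thm:converse}
The following hold in every experiment.
\begin{itemize}
\item[(a)] If a prior $w$ satisfies $1-p_{\max}(w,\Delta)>\delta$ and $T\max_aC(w,a)<\kl(1-p_{\max}(w,\Delta)\|\delta)$, then $\fM_T(\delta)\ge\Delta$.
\item[(b)] If $\lambda>\sD(\phi)$, there is $\zeta>0$ such that, for all large $T$, every algorithm satisfies $\PP^M(\phi(M,\hat\pi)\ge r)\ge e^{-T(\lambda r-\zeta)}$ for some $M$ and some $r>0$.
\item[(c)] $\sE(\phi)\le\sD(\phi)\le\sF(\phi)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{i) (geometric reference).} Suppose $\max_aC(w,a)<\infty$, and set $Q_w(o|a)=e^{C(w,a)}\prod_MM(o|a)^{w(M)}$. Then $\sum_Mw(M)\log(Q_w/M)=C(w,a)$ almost surely under $Q_w(a)$, so
\begin{equation}
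\label{eq:geo}
\sum_Mw(M)\KL(Q_w(a)\|M(a))=C(w,a).
\end{equation}
By the chain rule, $\sum_Mw(M)\KL(\PP^{Q_w}\|\PP^M)\le T\max_aC(w,a)$. Draw $M\sim w$. If the data come independently from $Q_w$, the event $\{L(M,\hat\pi)>\Delta\}$ has probability at least $1-p_{\max}(w,\Delta)$. By data processing, its probability must exceed $\delta$ when the data come from $M$. This proves (a).

If $\lambda<\sD(\phi)$, some $(p,\pi)$ satisfies $\KL_p(Q_w\|M)\ge\lambda\phi(M,\pi)$ for all $M$. Averaging over $w$ and using \eqref{eq:geo} gives $\max_aC(w,a)\ge\lambda b_\phi(w)$. Hence $\sD(\phi)\le\sF(\phi)$.

\emph{ii) (a uniform margin).} Let $\sD(\phi)<\lambda'<\lambda$. Choose $Q$ for which the inner supremum in $\sD(\phi)$ is below $\lambda'$. Let $\cM_0$ be the set of models with $\KL(Q(a)\|M(a))<\infty$ for every $a$. Fix $s\in(0,1)$ with $\lambda'<(1-s)\lambda$. Given $(p,\pi)$, apply the choice of $Q$ to the design $(1-s)p+s\,\mathrm{Unif}(\cA)$. This gives $M\in\cM_0$ with $\KL_p(Q\|M)<\lambda\phi(M,\pi)$. By compactness, there is $\zeta>0$ such that every $(p,\pi)$ has some $M\in\cM_0$ with $\KL_p(Q\|M)\le\lambda\phi(M,\pi)-4\zeta$.

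\emph{iii) (change of measure).} Let $\hat p$ be the empirical distribution of the actions. Consider the events
\[
A_{M,r}=\{\phi(M,\hat\pi)\ge r,\ \KL_{\hat p}(Q\|M)\le\lambda r-3\zeta\},
\]
where $M\in\cM_0$ and $r$ is a positive multiple of $\zeta/\lambda$ not exceeding $\max_\pi\phi(M,\pi)$. They cover the sample space, and their number $m$ does not depend on $T$. So one of them has $\PP^Q$-probability at least $1/m$.

Under $Q$, generate the outcomes from one i.i.d.\ sequence per action. Apply the strong law to the partial sums of the log-likelihood ratios along each sequence. For large $T$, uniformly over algorithms, the log-likelihood ratio of $Q$ to $M$ is then at most $T(\KL_{\hat p}(Q\|M)+\zeta)$ with probability at least $1-1/(2m)$. Therefore $\PP^M(A_{M,r})\ge(2m)^{-1}e^{-T(\lambda r-2\zeta)}$. This proves (b), and hence $\sE(\phi)\le\sD(\phi)$.
\end{proof}

\begin{remark}
Part (a) is the interactive Fano method \cite{chen,bongole} with the reverse divergence and a geometric reference. For two equally likely models with $p_{\max}=1/2$, its condition reads $2T\max_aC(w,a)<\log\frac1{4\delta(1-\delta)}$. This is the threshold in \cite[Thm.~4(b)]{bongole}, and $2C$ is the R\'enyi divergence of order $1/2$.
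\end{remark}

\subsection{An algorithm for mixtures of decisions.}

We next show that the Fano rate is always attained if the output may be a mixture of decisions, scored by its average profile. Let $\cV\subset\mathbb R^{\cM}$ be the convex hull of the vectors $\phi(\cdot,\pi)$. It is compact. For $\eta\in(0,1)$, define Gallager's function \cite{gallager}
\[
G_\eta(w,a)=-\log\int\Bigl(\sum_Mw(M)M(o|a)^\eta\Bigr)^{1/\eta}d\nu(o).
\]

\begin{theorem}[Finite-sample guarantee for mixtures]
\label{thm:alg}
Let $\lambda>0$, $\eta\in(0,1)$ and $\gamma_\eta=\max_w[\lambda b_\phi(w)-\max_aG_\eta(w,a)]$. For every $T$, some deterministic algorithm outputs $\bar v\in\cV$ such that
\[
\PP^M(\bar v(M)\ge r)\le N^{1/\eta}e^{-T(\lambda r-\gamma_\eta)}
\qquad\text{for all $M$ and $r\ge0$.}
\]
If $\lambda\le\sF(\phi)$, then $\gamma_\eta\to0$ as $\eta\downarrow0$.
\end{theorem}

\begin{proof}
\emph{i) (the algorithm).} Start with weights $u_0(M)=1$. In round $t$, let $v_t$ minimize $\sum_Mu_{t-1}(M)e^{\eta\lambda v(M)}$ over $v\in\cV$, taking the minimizer of least Euclidean norm. Let $Z_t$ be the minimum value, and put $w_t(M)=u_{t-1}(M)e^{\eta\lambda v_t(M)}/Z_t$. Play an action $a_t$ maximizing $G_\eta(w_t,\cdot)$, and form the probability density
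\[
Q_t(o)=e^{G_\eta(w_t,a_t)}\Bigl(\sum_Mw_t(M)M(o|a_t)^\eta\Bigr)^{1/\eta}.
\]
After observing $o_t$, set
\[
u_t(M)=u_{t-1}(M)\,e^{\eta\lambda v_t(M)}\bigl(M(o_t|a_t)/Q_t(o_t)\bigr)^\eta.
\]
The true model almost surely keeps positive weight, so $Q_t(o_t)>0$ and these steps are well defined. The output is $\bar v=T^{-1}\sum_tv_t$.

\emph{ii) (the total weight).} First-order optimality of $v_t$ gives $\langle w_t,v_t\rangle=\min_{v\in\cV}\langle w_t,v\rangle=b_\phi(w_t)$. By Jensen's inequality,
\[
Z_t^{-1}\sum_Mu_{t-1}(M)=\sum_Mw_t(M)e^{-\eta\lambda v_t(M)}\ge e^{-\eta\lambda b_\phi(w_t)}.
\]
The choice of $Q_t$ makes the new total weight independent of the outcome:
\[
\sum_Mu_t(M)=Z_te^{-\eta G_\eta(w_t,a_t)}\le e^{\eta\gamma_\eta}\sum_Mu_{t-1}(M).
\]
Thus $u_T(M)\le Ne^{T\eta\gamma_\eta}$ for every $M$.

\emph{iii) (the tail).} Let $M$ be the true model, and put $\Lambda=\prod_tQ_t(o_t)/M(o_t|a_t)$. Each $Q_t$ is chosen before $o_t$, so $\EE^M\Lambda\le1$. Since $u_T(M)=e^{\eta\lambda T\bar v(M)}\Lambda^{-\eta}$, the event $\bar v(M)\ge r$ implies $\Lambda\ge N^{-1/\eta}e^{T(\lambda r-\gamma_\eta)}$. Markov's inequality gives the bound.

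\emph{iv) (the limit).} As $\eta\downarrow0$, the power mean in $G_\eta$ decreases to the geometric mean. It is bounded by the integrable function $\sum_MM(o|a)$. Hence the functions $f_\eta(w)=\max_aG_\eta(w,a)-\lambda b_\phi(w)$ are continuous and increase to $\max_aC(w,a)-\lambda b_\phi(w)$. This limit is nonnegative when $\lambda\le\sF(\phi)$. For each $\zeta>0$, the increasing open sets $\{f_\eta>-\zeta\}$ cover the simplex, so one of them equals it. Finally, $\gamma_\eta\ge0$ because $f_\eta$ vanishes at point masses.
\end{proof}

\subsection{The exact cost of a fixed reference.}

Replacing the mixture by one decision costs the aggregation constant. Our main result shows that no algorithm can avoid this cost in the worst case, whatever the profiles are.

\begin{theorem}[Aggregation law]
\label{thm:main}
Let $\phi,\phi'$ be profiles on $\Theta\times\Pi$, and let $\beta=\beta(\phi,\phi')$.
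\begin{itemize}
\item[(a)] In every experiment, $\sE(\phi')\ge\beta\,\sF(\phi)\ge\beta\,\sD(\phi)$.
\item[(b)] For every $c>\beta$, there is an experiment with finitely many outcomes in which $\sE(\phi')<c\,\sD(\phi)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
We may assume that $\beta$ and $\sF(\phi)$ are positive. Fix $0<c<\beta$ and $0<\lambda<\sF(\phi)$. For $T\ge2$, run the algorithm of Theorem~\ref{thm:alg} with $\eta=T^{-1/2}$. Round $\bar v$ to a point $v$ of a finite $1/T$-net of $\cV$ in the maximum norm. By the definition of $\beta$, we can output $\hat\pi$ with $c\phi'(M,\hat\pi)\le v(M)$ for all $M$. Then
\[
\PP^M(\phi'(M,\hat\pi)\ge r)\le\exp\bigl(-Tc\lambda r+\lambda+T\gamma_\eta+\sqrt T\log N\bigr).
\]
The last three terms are $o(T)$, so $\sE(\phi')\ge c\lambda$. The second inequality in (a) is Theorem~\ref{thm:converse}(c).
\end{proof}

\begin{proof}[Proof of (b)]
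We build an experiment in which every fixed reference certifies some decision, while a changing sequence of outcomes certifies only a prescribed mixture.

\emph{i) (a mixture that cannot be aggregated).} Fix $c_0\in(\beta,c)$. There are a finite $S\subset\Theta$ and a mixture $q$ such that every $\pi$ satisfies $c_0\phi'(\theta,\pi)>\EE_q\phi(\theta,\cdot)$ for some $\theta\in S$. By compactness, this holds with a uniform positive margin. We may therefore take $q$ to have rational weights. We obtain decisions $\pi_1,\dots,\pi_K$, possibly repeated, and $\zeta>0$ such that, with $\bar\phi(\theta)=K^{-1}\sum_k\phi(\theta,\pi_k)$,
\begin{equation}
\label{eq:obstacle}
\text{every $\pi$ has some $\theta\in S$ with}\quad
\phi'(\theta,\pi)\ge r_\theta:=\frac{\bar\phi(\theta)+\zeta}{c_0}.
\end{equation}
Choose an integer $n$ with $c_0(n+K)<cn$, and put $B=n(1+\log K)/\zeta$.

\emph{ii) (the experiment).} The models are the pairs $(\theta,i)\in S\times[n]^K$, with target $\theta$. The actions are the strings $a\in[n]^K$. To generate an outcome, draw a level $k$ uniformly from $[K]$. With probability
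\[
\exp\bigl(-B\,\phi(\theta,\pi_k)\,\mathbf 1\{a_k=i_k\}\bigr),
\]
the outcome is the prefix $(i_1,\dots,i_{k-1})$, which we call an outcome of level $k$. Otherwise, the outcome is a separate symbol that names the model.

\emph{iii) (fixed references).} We show that $\sD(\phi)\ge B/(n+K)$. Fix $Q$, and call $M$ \emph{alive} if $\KL(Q(a)\|M(a))<\infty$ for all $a$. Giving every action an arbitrarily small positive weight makes $\KL_p(Q\|M)$ infinite for all other models. It therefore suffices to find $(p,\pi)$ with
\begin{equation}
\label{eq:certificate}
\KL_p(Q\|M)\ge\frac{B}{n+K}\,\phi(M,\pi)\qquad\text{for all alive }M.
\end{equation}
If at most one model is alive, choose $\pi$ with zero profile for it.

Otherwise, every $Q(a)$ is supported on prefixes common to all alive models. Let $j=(j_1,\dots,j_{k-1})$ be the longest prefix with positive mass under some $Q(a)$. Let $Q_l(a)$ be the mass of level $l$, so that $\sum_{l\le k}Q_l(a)=1$. Since $\sum_lQ_l(a)\log(KQ_l(a))\ge0$, every alive $M=(\theta,i)$ satisfies
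\[
\KL(Q(a)\|M(a))\ge B\sum_{l\le k}Q_l(a)\,\phi(\theta,\pi_l)\,\mathbf 1\{a_l=i_l\}.
\]
For $x\in[n]$, let $a^x=(j_1,\dots,j_{k-1},x,1,\dots,1)$. There are two cases.

If $Q_l(a^x)\ge1/(n+K)$ for some $l<k$ and some $x$, play $a^x$ and take $\pi=\pi_l$. Every alive model has $i_l=j_l=a^x_l$, so \eqref{eq:certificate} holds.

If not, then $Q_k(a^x)\ge n/(n+K)$ for every $x$. Play $a^x$ with $x$ uniform and take $\pi=\pi_k$. Since $x=i_k$ with probability $1/n$, \eqref{eq:certificate} holds again.

\emph{iv) (changing outcomes).} We show that $\sE(\phi')\le c_0B/n$. Let $K$ divide $T$, and fix an algorithm together with its random seed. Construct a transcript in $K$ phases of length $T/K$. Throughout phase $k$, give the algorithm the outcome $(j_1,\dots,j_{k-1})$. At the end of that phase, let $j_k$ be a least frequent value of the $k$th action coordinate during the phase. It was used at most $T/(Kn)$ times.

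Let $j=(j_1,\dots,j_K)$. Every outcome given is a prefix of $j$. Hence, for \emph{every} $\theta\in S$, the probability of this transcript under $(\theta,j)$, given the seed, is at least
\[
K^{-T}\exp\Bigl(-\frac{BT}{Kn}\sum_k\phi(\theta,\pi_k)\Bigr)
=\exp\Bigl(-T\frac{c_0B}{n}r_\theta+T\Bigr).
\]
By \eqref{eq:obstacle}, the final decision satisfies $\phi'(\theta,\hat\pi)\ge r_\theta$ for some $\theta\in S$. Each seed thus selects a model $(\theta,j)$, and some model $M$ is selected with probability at least $1/N$. For this model, with target $\theta$,
\[
\PP^M(\phi'(M,\hat\pi)\ge r_\theta)\ge N^{-1}\exp\Bigl(-T\frac{c_0B}{n}r_\theta+T\Bigr).
\]
So the rate $c_0B/n$ is not achievable. We conclude that $\sE(\phi')\le c_0B/n<cB/(n+K)\le c\,\sD(\phi)$.
\end{proof}

\begin{remark}
The gap is caused by interaction. With one action and finitely many outcomes, $\sE(\phi)=\sD(\phi)$ for every profile. Indeed, for $\lambda<\sD(\phi)$, use the empirical distribution $\hat Q$ as the reference, and output $\pi$ with $\lambda\phi(M,\pi)\le\KL(\hat Q\|M)$ for all $M$. The method of types bounds the tail by $(T+1)^{|\cO|}e^{-T\lambda r}$.
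\end{remark}

\subsection{Convexity, Helly numbers, and quantiles.}

Following Fan \cite{fan}, call $\phi$ \emph{convexlike} if, on each finite set of targets, every mixture of the vectors $\phi(\cdot,\pi)$ is bounded below coordinatewise by one such vector.

\begin{corollary}[Exactness criterion]
\label{cor:convex}
The equality $\sE(\phi)=\sD(\phi)$ holds in every experiment if and only if $\phi$ is convexlike. In that case, both equal $\sF(\phi)$.
\end{corollary}

\begin{proof}
By compactness, $\phi$ is convexlike exactly when $\beta(\phi,\phi)\ge1$. In that case, combine Theorems~\ref{thm:converse}(c) and~\ref{thm:main}(a). Otherwise, apply Theorem~\ref{thm:main}(b) with $c=1$.
\end{proof}

For example, the corollary gives the exact sub-Gaussian rate $\sE(\ell^2)$ for every continuous convex loss on a compact convex decision set.

A minimax quantile at one risk level corresponds instead to a step profile. Call a finite set $S\subset\Theta$ a \emph{$\Delta$-conflict} if no decision has loss at most $\Delta$ on all of $S$. The \emph{Helly number} $h(\Delta)$ is the supremum of the sizes of the inclusion-minimal $\Delta$-conflicts. Set $h(\Delta)=1$ if there are none.

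\begin{corollary}[Helly law]
\label{cor:helly}
For $0\le\Delta\le\Delta'$,
\begin{equation}
\label{eq:beta}
\beta(\phi_\Delta,\phi_{\Delta'})
=\inf_{S\text{ a $\Delta'$-conflict}}\ \min_q\ \max_{\theta\in S}\ q\{\pi:\ell(\theta,\pi)>\Delta\}.
\end{equation}
If a $\Delta$-conflict exists, then $\beta(\phi_\Delta,\phi_\Delta)=1/h(\Delta)$. Every experiment then satisfies
\[
\sF(\phi_\Delta)/h(\Delta)\le\sE(\phi_\Delta)\le\sD(\phi_\Delta)\le\sF(\phi_\Delta),
\]
and for each $0<h'<h(\Delta)$ some experiment has $\sE(\phi_\Delta)<\sD(\phi_\Delta)/h'$.
\end{corollary}

\begin{proof}
The inequality $c\phi_{\Delta'}(\theta,\pi')\le\EE_q\phi_\Delta(\theta,\cdot)$ requires $\ell(\theta,\pi')\le\Delta'$ exactly for those $\theta$ with $q\{\ell(\theta,\cdot)>\Delta\}<c$. A suitable $\pi'$ exists unless these targets form a $\Delta'$-conflict. This proves \eqref{eq:beta}.

Now let $\Delta'=\Delta$. The infimum may be restricted to minimal conflicts. Take one of size $k$. Every decision fails on at least one member, so the maximum in \eqref{eq:beta} is at least $1/k$. By minimality, each member has a decision that fails on that member alone. The uniform mixture of these $k$ decisions attains $1/k$. The remaining claims follow from Theorems~\ref{thm:converse} and~\ref{thm:main}.
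\end{proof}

\begin{remark}
The Helly number is $2$ for testing among disjoint hypotheses, and $k+1$ for returning a list of $k$ out of more than $k$ labels. For Euclidean error in $\mathbb R^d$ and $\Delta>0$, it is $d+1$, by Helly's theorem and a regular simplex. Within a given experiment, we may restrict $\Theta$ to the targets that occur. The gap therefore never exceeds $N$.
\end{remark}

We now translate these rates into strict minimax quantiles. By a \emph{metric loss} we mean that $\Pi=\Theta$ and $\ell$ is a metric.

\begin{corollary}[DEC bounds on minimax quantiles]
\label{cor:quantile}
Let $0\le\lambda_-<\lambda<\lambda_+$. In every experiment,
$\liminf_T\fM_T(e^{-\lambda T})\ge\dec(\lambda_-)$. Moreover,
\[
\limsup_T\fM_T(e^{-\lambda T})\le
\begin{cases}
\dec(h\lambda_+)&\text{if $h(\Delta)\le h<\infty$ for all $\Delta$},\\
2\dec(2\lambda_+)&\text{for a metric loss.}
\end{cases}
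\]
\end{corollary}

\begin{proof}
The lower bound follows from \eqref{eq:inverse} and Theorem~\ref{thm:converse}(b). The first upper bound follows from \eqref{eq:inverse} and Corollary~\ref{cor:helly}. For a metric loss, consider the targets with $q\{\ell(\theta,\cdot)>\Delta\}<1/2$. Any two of them are within $\Delta$ of a common decision. So any one of them is within $2\Delta$ of all the others. Hence $\beta(\phi_\Delta,\phi_{2\Delta})\ge1/2$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

With finitely many outcomes and targets, the number of models need not be finite.

\begin{corollary}[Infinite model classes]
\label{cor:infinite}
Let $\cA$, $\cO$ and $\Theta$ be finite, and let $\cM$ be arbitrary. Define $\sF$ using finitely supported priors. Then $\sE(\phi)\le\sF(\phi)$ and $\sE(\phi')\ge\beta(\phi,\phi')\sF(\phi)$.
\end{corollary}

\begin{proof}
The first inequality follows by restricting to finite subclasses. For the second, fix $\zeta>0$ and map each model to the vector $(\lfloor-\zeta^{-1}\log M(o|a)\rfloor)_{a,o}$, with entries in $\{0,1,\dots,\infty\}$. By Dickson's lemma, the vectors belonging to each target have finitely many minimal elements. So there is a finite subclass such that every $M$ has a representative $M'$ in it with the same target and $M(o|a)\le e^\zeta M'(o|a)$ for all $a,o$. Then $\PP^M\le e^{\zeta T}\PP^{M'}$ for every algorithm. Apply Theorem~\ref{thm:main}(a) to this subclass, whose Fano rate is at least $\sF(\phi)$, and let $\zeta\to0$ sufficiently slowly with $T$.
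\end{proof}

For step profiles and finite $\Pi$, a target can be identified with its sets of acceptable decisions. Corollary~\ref{cor:infinite} thus covers the search for a $\Delta$-optimal deterministic policy in any class of tabular episodic problems with fixed finite sets of states, actions and reward values.

\section{Relation to Prior Works}

The PAC DEC of Foster et al.\ \cite{fgh} and the quantile-DEC of Chen et al.\ \cite{chen} use squared Hellinger distance and allow randomized decisions. At quantile levels below $1/N$, a union bound replaces a randomized decision by a single one, which leads to the form in Definition~\ref{def:rates}. The lower bounds in those works use a squared radius of order $1/T$ and do not determine the error exponent. The works \cite{ma,bongole,privacy,esposito} develop converses that are explicit in $\delta$. Theorem~\ref{thm:main} identifies how far a converse with a time-invariant reference can be from the truth. It does not limit the interactive Fano method with an arbitrary history-dependent reference.

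The closest results concern best-arm identification. Komiyama, Tsuchiya and Honda \cite{kth} proved the analogue of Theorem~\ref{thm:converse}(b) for that problem. Komiyama, Jang and Honda \cite[Thm.~2]{kjh} showed that half of the resulting rate is achievable. Their factor corresponds to Helly number $2$; their instance-dependent weights do not change $\beta(\phi,\phi)$. Our contribution is the constant for every loss and tail profile, with a matching construction for each. Nitinawarat et al.\ \cite{nav} gave upper and lower exponents for multihypothesis testing with causal control. When several answers are correct, Degenne and Koolen \cite{dk} characterized the asymptotic \emph{expected} stopping time. Gong and Sellke \cite{gs} showed that a fixed budget costs a factor $(\log\log(1/\delta))^2$ in an infinite-armed bandit.

Theorem~\ref{thm:alg} is a likelihood-ratio form of Blackwell approachability \cite{blackwell} with an exponential potential. The idea that a benchmark against stationary opponents must be convexified appears in constrained online learning \cite{mty}. The quantity $C(w,a)$ is called umlaut information in \cite{umlaut}. Theorem~\ref{thm:rl} below uses the gap between verifying and finding a solution of a search problem, studied by Lov\'asz et al.\ \cite{lnnw}.

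\section{Gaussian Bandits and Episodic RL}

\subsection{Structured Gaussian bandits.}

For Gaussian observations, Corollary~\ref{cor:quantile} has a finite-sample form.

\begin{theorem}[Finite-sample DEC bounds]
\label{thm:gauss}
Let $M(a)=\mathcal N(\mu_M(a),1)$ with $\mu_M(a)\in[0,1]$, and let $N\ge2$, $T\ge1$ and $\delta\le N^{-4}$. Put $x=\log(1/\delta)/T$. Then $\fM_T(\delta)\ge\dec(x/5)$. If $h(\Delta)\le h<\infty$ for all $\Delta$, then $\fM_T(\delta)\le\dec(4hx)$. For a metric loss, $\fM_T(\delta)\le2\dec(8x)$.
\end{theorem}

\begin{proof}
Let $\Delta<\dec(x/5)$, as witnessed by a reference $Q$. We may assume that $Q(a)=\mathcal N(m(a),1)$. Indeed, matching the mean does not increase any finite divergence, and actions with infinite divergence may be given any mean. Every run has a model $M$ with $L(M,\hat\pi)>\Delta$ and
\[
V_M:=\sum_t(m(a_t)-\mu_M(a_t))^2\le2Tx/5.
\]
For some $M$, this event $A$ has $\PP^Q(A)\ge1/N$. Let $R=d\PP^Q/d\PP^M$. Integrating round by round gives $\EE^Q[Re^{-V_M}]=1$. By Cauchy--Schwarz,
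\[
N^{-2}\le\PP^M(A)\,\EE^Q[R\mathbf 1_A]\le\PP^M(A)\,\delta^{-2/5}.
\]
Hence $\PP^M(A)\ge\delta^{9/10}>\delta$, which proves the lower bound.

For the upper bounds, draw $M,M'$ independently from $w$, and put $Y=(\mu_M(a)-\mu_{M'}(a))^2\in[0,1]$. Gaussian integration gives $C(w,a)=\EE Y/4$ and
\[
G_{1/2}(w,a)=-\log\EE e^{-Y/8}\ge\EE[1-e^{-Y/8}]\ge\EE Y/9=\tfrac49C(w,a).
\]
If $\Delta>\dec(4hx)$, then $\sF(\phi_\Delta)\ge4hx$ by \eqref{eq:inverse}. So Theorem~\ref{thm:alg} applies with $\eta=1/2$, $\lambda=16hx/9$ and $\gamma_\eta=0$. The models with $\bar v(M)<1/h$ contain no $\Delta$-conflict. Output a decision with loss at most $\Delta$ on all of them. The failure probability is at most $N^2\delta^{16/9}\le\delta$. For a metric loss, replace $h$ by $2$ and aggregate as in Corollary~\ref{cor:quantile}.
\end{proof}

\subsection{Episodic RL: no divergence closes the gap.}

One might hope to avoid Theorem~\ref{thm:main}(b) by changing the divergence. Let $d$ be \emph{any} function from pairs of outcome laws to $[0,\infty]$. It may depend on $N$, $T$ and $\delta$. Define
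\[
\sD_d=\inf_Q\ \sup_{p,\pi}\ \min_{M:\,L(M,\pi)>0}\ \sum_ap(a)\,d(Q(a),M(a)).
\]
Here a round is an episode of a Markov decision process (MDP). Actions and decisions are deterministic policies, and the loss is suboptimality in expected reward.

\begin{theorem}[A linear gap for every divergence]
\label{thm:rl}
There is an absolute constant $c>0$ with the following property. For all large $n$, there are two classes, called easy and hard, each consisting of $N=2n$ MDPs with horizon $n+1$, $O(n^2)$ states, $O(n)$ actions, and all transition and reward probabilities in $\{0,\frac12,1\}$, such that:
\begin{itemize}
\item[(a)] for every $d$, their values of $\sD_d$ are within a factor $3$ of each other;
\item[(b)] the easy class has $\fM_T(\delta)=0$ whenever $T\ge(4/N)\log_2(1/\delta)$;
\item[(c)] the hard class has $\fM_T(\delta)=1/2$ whenever $T<c\log_2(1/(N\delta))$.
\end{itemize}
\end{theorem}

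\begin{proof}
\emph{i) (a hard formula).} Chv\'atal and Szemer\'edi \cite{cs} proved that, for some $\epsilon>0$ and all large $m$, there are unsatisfiable formulas with $6m$ clauses of size three on $m$ variables whose resolution refutations all have at least $(1+\epsilon)^m$ clauses. A decision tree of depth $k$ that finds a falsified clause for every assignment gives a refutation with fewer than $2^{k+1}$ clauses \cite{lnnw}. Take such a formula on the variables $3,\dots,n$. Its decision trees have depth at least some integer $k\ge c_0n$, with $c_0>0$ absolute. By always answering so that the remaining depth drops by at most one, an adversary can answer any fewer than $k$ queries without falsifying a clause.

Identify a clause with the set of pairs (variable, value) that together falsify it. The hard formula consists of the clauses above and the unit clauses $\{(1,0)\}$ and $\{(2,0)\}$. The adversary still succeeds, by answering $1$ for variables $1$ and $2$. The easy formula also contains $\{(1,1)\}$.

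\emph{ii) (the MDPs).} The models are the pairs $(i,b)\in[n]\times\{0,1\}$. There is also a chain of $n$ transitions for each such pair. In model $(i,b)$, each transition of chain $(i,b)$ falls into a sink with probability $1/2$. All other chains are deterministic.

Only the initial state offers a choice. \emph{Probe} $j\in[n]$ enters chain $(j,0)$ or $(j,1)$ with equal probability and earns nothing. Each clause $Z$ is also an action, and it ends the episode. Its reward is $0$ if the model belongs to $Z$, and Bernoulli$(1/2)$ otherwise. Every model has optimal value $1/2$. Thus a probe always has loss $1/2$, and clause $Z$ has loss $\frac12\mathbf 1\{M\in Z\}$.

We record a probe episode by the side entered and the number of transitions survived, and a clause episode by its reward. Given the action, this loses no information. Probe $j$ then has law $U_b$ under model $(j,b)$ and law $U$ under all other models. Clause $Z$ has law $V_-$ under its members and $V_+$ otherwise. These five laws are the same for all actions and both classes.

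\emph{iii) (proof of (a)).} Put
\[
v_1=\inf_R\max\{d(R,U),d(R,U_0),d(R,U_1)\},\qquad
v_2=\inf_R\max\{d(R,V_-),d(R,V_+)\}.
\]
Every decision has positive loss under some model. Using near-minimizers as the reference therefore gives $\sD_d\le\max\{v_1,v_2\}$.

For the other direction, fix any $Q$. If $d(Q(j),U)\ge v_1$ for some probe $j$, play $j$ and output a unit clause that does not involve $j$. This has value at least $v_1$. Otherwise, each $j$ has a bit $z_j$ with $d(Q(j),U_{z_j})\ge v_1$. The assignment $z$ falsifies a clause. Output that clause and probe its at most three variables uniformly. This has value at least $v_1/3$.

Next, consider playing $Z=\{(1,0)\}$. If $d(Q(Z),V_-)\ge v_2$, output $Z$. If not, then $d(Q(Z),V_+)\ge v_2$, and we output $\{(2,0)\}$. Either choice has value at least $v_2$. So both classes satisfy $\frac13\max\{v_1,v_2\}\le\sD_d\le\max\{v_1,v_2\}$.

\emph{iv) (proof of (b)).} Use probe $1$ in every episode. If a fall occurs on chain $(1,b)$, output $\{(1,1-b)\}$, which is optimal. Otherwise, output $\{(1,b)\}$ for a side $b$ entered at least $T/2$ times. An error requires the model to be $(1,b)$ and all these visits to survive. Its probability is at most $2^{-nT/2}$.

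\emph{v) (proof of (c)).} Fix an algorithm and its seed, and put $m=\lfloor T/k\rfloor$. Construct a transcript as follows. Every clause action gives reward $0$. The first $m$ uses of probe $j$ traverse all of chain $(j,0)$. At use $m+1$, ask the adversary of step i for $z_j$. From then on, that probe traverses all of chain $(j,z_j)$.

At most $T/(m+1)<k$ variables are queried. Hence every clause contains a pair $(j,b)$ that is not among the answers, and chain $(j,b)$ is traversed at most $m$ times. Choose such a pair from the output clause, or from any clause if the output is a probe. Under this model, the output has loss $1/2$, and the transcript has probability at least $2^{-T-nm}\ge2^{-T(1+1/c_0)}$ given the seed. Averaging over the seed, some model has error probability at least $N^{-1}2^{-T(1+1/c_0)}$. Take $c=(1+1/c_0)^{-1}$.
\end{proof}

\begin{remark}
The easy class has optimal exponent at least $(N/4)\log2$, and the hard class has optimal exponent at most $(\log2)/c$. If a multiple of $\sD_d$ is a valid converse for the easy class, it is therefore loose by a factor $\Omega(N)$ for the hard class. Together with Corollary~\ref{cor:helly}, this shows that the worst gap between $\sD(\phi_\Delta)$ and $\sE(\phi_\Delta)$ over problems with $N$ models is $\Theta(N)$.
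\end{remark}

\section{Conclusion and Future Work}

For finite interactive problems with a final decision, the worst-case accuracy of a fixed reference at exponentially small risk levels is exactly the aggregation constant. The reverse-KL Fano and DEC bounds are exact for convexlike tail profiles, and tight up to the Helly number at a single threshold. In episodic RL with a deterministic output policy, they can lose a factor linear in the number of models, and changing the divergence does not help.

Our separations use large likelihood ratios, and we do not claim that the factor $h$ in Theorem~\ref{thm:gauss} is sharp for Gaussian noise. The results also do not cover cumulative regret. A natural next step is to develop usable Fano bounds with history-dependent references, of the kind constructed in Theorems~\ref{thm:main}(b) and~\ref{thm:rl}, for standard classes of MDPs.

\end{document}
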